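# Noisy Column-wise Sensing Without the Low Rank Assumption: Relative-Error Guarantees for AltGDmin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the AltGDmin algorithm for noisy column-wise sensing of an $n\times q$ matrix that may have full rank. Suppose that the matrix is incoherent and has a gap after its $r$-th singular value. Then AltGDmin, reusing one set of measurements in every iteration, converges linearly to a $(1+\epsilon)$-optimal rank-$r$ approximation, up to a noise term. For constant conditioning, incoherence and success probability, $O((n+q)r/\epsilon+q\log(n+q))$ noise-free measurements suffice. The first term is necessary for every algorithm in the compressive regime. For matrices of rank exactly $r$, the result improves the noise-free and the noise-dependent terms in the sample complexity of Singh and Vaswani by factors of $\max(r,\log(1/\epsilon))$ and $r\log(1/\epsilon)$, respectively.

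## I. Introduction

Low rank column-wise sensing (LRCS) asks for a matrix to be recovered from a few linear measurements of each column. Singh and Vaswani [1] analyzed alternating gradient descent and minimization (AltGDmin) [2] for its noisy version. Their theorem needs a matrix of rank exactly $r$, fresh measurements in every iteration, and a sample size quadratic in $r$. We remove all three requirements.

### A. Problem Setting

Let $X^*=[x_1^*,\dots,x_q^*]\in\mathbb R^{n\times q}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. We observe

$$y_k=A_kx_k^*+v_k,\qquad k\in[q],$$

where the $A_k$ are independent $m\times n$ standard Gaussian matrices. The noise $(v_k)$ is independent of $(A_k)$ and satisfies $\|v_k\|^2\le m\sigma_v^2$. It is otherwise arbitrary. Gaussian noise of variance $\sigma^2$ qualifies with $\sigma_v=2\sigma$, outside an event of probability $qe^{-m/2}$.

Fix $1\le r<\min(n,q)$ with $\sigma_r>\sigma_{r+1}$. Let $U^*$ hold the top $r$ left singular vectors. Write $L^*=U^*B^*$ for the best rank-$r$ approximation of $X^*$, and $S^*=X^*-L^*$ for the tail. Define

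$$g^2=\sigma_r^2-\sigma_{r+1}^2,\qquad \kappa=\frac{\sigma_1}{g},\qquad \varrho=\frac{\sigma_r}{\sigma_r-\sigma_{r+1}},\qquad \mathrm{NSR}=\frac{q\sigma_v^2}{g^2}.$$

**Assumption 1 (Incoherence).** For some $\mu\ge1$, $\max_k\|x_k^*\|\le\mu\sigma_1\sqrt{r/q}$.

If $X^*$ has rank $r$, then $\varrho=1$, and $\kappa$, NSR and Assumption 1 reduce to those of [1].

*Notation.* Put $N=n+q$. Lower-case letters with subscript $k$ denote columns, and $[z_k]$ is the matrix with columns $z_k$. The norm $\|\cdot\|$ is Euclidean or spectral. For orthonormal bases, $\mathrm{SD}(U_1,U_2)=\|(I-U_1U_1^\top)U_2\|$. The letters $c,C$ denote positive absolute constants that may change between uses.

### B. Contribution

We show that the squared error of AltGDmin exceeds the best possible value $\|S^*\|_F^2$ by only a small fraction of the tail and noise energy. The tail may carry as much energy as $L^*$. For bounded $\kappa$ and $\mu$, the fraction is of order $Nr/(mq)$, and we prove a matching lower bound. We also bound the distance to $L^*$ in spectral norm. Setting $S^*=0$ gives the improvement shown in Table I.

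| Method | Sample size $mq$ for rank $r$ | Guarantee for rank above $r$ |
|---|---|---|
| Convex [7], [8] | $\tilde O(nr\epsilon^{-4}\max(1,\mathrm{NSR}/r))$, as tabulated in [1] | additive error |
| Spectral [9] | $\tilde O(nr/\epsilon^2)$ if $\mathrm{NSR}\lesssim r$ | none |
| Gradient descent [10], whitened least squares [11] | requires $m\gtrsim n$ | none |
| AltGDmin with sample splitting [1] | $nr\max(r,\log\frac1\epsilon,\frac{\mathrm{NSR}}{\epsilon^2}\log\frac1\epsilon)$ | none |
| **AltGDmin without splitting (this work)** | $n\max(r,\frac{\mathrm{NSR}}{\epsilon^2})$ | **relative error** |

*Table I. Measurements sufficient for $\mathrm{SD}\le\epsilon$ when $n\approx q$ and $\kappa,\mu$ are constant. Both AltGDmin rows also need at least order $\log n$ measurements per column.*

### C. Related Work

AltGDmin and close variants were introduced in [2], [5], [6], and the analysis was sharpened in [3], [1]. These guarantees assume exact rank and sample splitting; see also the monograph [4].

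Minimax rates for the column space are studied in [9]–[11]. The spectral bound of [9] does not vanish with the noise. The linear regression results of [10], [11] need enough measurements to determine each column separately.

The closest work on approximately low rank matrices is by Lee, Srinivasa, Junge and Romberg [8]. Their convex program needs no spectral gap. Its squared error bound, however, scales with the energy of the whole matrix and decays as $(mq)^{-1/2}$. They remark that it is unclear how the guarantees for alternating methods extend beyond exact rank. We give such an extension for matrices with a gap. Recovery of the best rank-$r$ approximation from sampled entries is treated in [12]. Relative-error approximation from unrestricted sketches is classical [13].

Our proof owes its plan to leave-one-out analysis [14] and to Stöger and Zhu [15]. They reached a sample size linear in $r$ for matrix sensing by using one auxiliary trajectory for each direction in a net. We instead run the algorithm on an exchangeable copy of the data and use a standard Cauchy–Schwarz doubling argument, so the auxiliary trajectories need no separate analysis.

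## II. AltGDmin Algorithm

AltGDmin minimizes $\sum_k\|y_k-A_kUb_k\|^2$ by alternating exact minimization over $B$ with a gradient descent (GD) step in $U$. Algorithm 1 is the algorithm of [1], with the sample splitting and the truncation in the initialization deleted.

> **Algorithm 1.** Let $U_0$ hold the top $r$ left singular vectors of $[A_k^\top y_k]$. For $t=0,1,\dots$:
>
> 1. Set $b_k=(A_kU_t)^\dagger y_k$ for each $k$, and $X_t=U_t[b_k]$.
> 2. Obtain $U_{t+1}$ by orthonormalizing $U_t+\frac\eta m\sum_kA_k^\top(y_k-A_kU_tb_k)b_k^\top$.

For the upper bounds, we take Assumption 1, a fixed step size with $0.1\le\eta\sigma_1^2\le0.5$, and

$$mq\ge C\kappa^6N(\kappa^2\mu^2r+\mathrm{NSR}),\qquad m\ge C\kappa^4\log N.\tag{1}$$

**Corollary 2.1.** Let $0<\epsilon<1$. The following hold with probability at least $1-N^{-10}-\kappa^4e^{-N}$.

(a) If $mq\ge C\kappa^2(\mu^2Nr+q\log N)/\epsilon$, then
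$$\lim_{t\to\infty}\|X_t-X^*\|_F^2\le(1+\epsilon)\min_{\operatorname{rank}X\le r}\|X-X^*\|_F^2+\epsilon q\sigma_v^2.$$

(b) If $X^*$ has rank $r$ and $mq\ge CN\,\mathrm{NSR}/\epsilon^2$, then for all $t\ge C\kappa^2\log(2r/\epsilon)$,
$$\|X_t-X^*\|\le\epsilon\sigma_r,\qquad \mathrm{SD}(U_t,U^*)\le\epsilon.$$

Appendix A derives the corollary from the first theorem below and proves the second.

**Theorem 2.2 (AltGDmin).** Let
$$\nu=\sigma_v+\max_k\|s_k^*\|+\mu\sigma_{r+1}\sqrt{r/q}.$$
With probability at least $1-N^{-10}-\kappa^4e^{-N}$, the iterates converge to a rank-$r$ matrix $\hat X$, and

$$\|X_t-\hat X\|_F\le\sqrt r\,g\,e^{-t/(20\kappa^2)}\quad\text{for all }t\ge0,\tag{2}$$

$$\|\hat X-L^*\|\le C\varrho\,\nu\sqrt{N/m},\tag{3}$$

$$\|\hat X-X^*\|_F^2\le\|S^*\|_F^2+C\kappa^2\,\frac{\mu^2Nr+q\log N}{mq}\,\big(\|S^*\|_F^2+q\sigma_v^2\big).\tag{4}$$

The term $q\log N$ can be deleted from (4) at the price of a further failure probability of $0.01$.

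**Theorem 2.3 (Lower bound).** Let $m\le cn$ and $v_k=0$. For every estimator $\tilde X$ of rank at most $r$, there is an $X^*$ with $\kappa,\mu\le2$ and $S^*\ne0$ such that, with probability at least $1/4$,
$$\|\tilde X-X^*\|_F^2\ge\Big(1+\frac{cNr}{mq}\Big)\|S^*\|_F^2.$$

*Discussion.* For rank $r$, our total requirement is
$$mq\gtrsim N\big(\kappa^8\mu^2r+\kappa^6\mathrm{NSR}+\mathrm{NSR}/\epsilon^2\big).$$
The bound in [1] contains the terms $\kappa^8\mu^2nr^2$ and $\kappa^6\mu^2nr\,\mathrm{NSR}\,\epsilon^{-2}\log(1/\epsilon)$. It is stated with $n$, although its initialization proof also uses $n+q$. The conclusion $\|X_t-X^*\|_F\le1.4\epsilon\sigma_1$ of [1] follows from part (b) with $\epsilon/\sqrt{2r}$ in place of $\epsilon$. The noise term is then $Nr\,\mathrm{NSR}/\epsilon^2$, which is still smaller.

Without noise or tail, one finite sample gives exact recovery in the limit. For bounded $\kappa,\mu$ and $r\ge\log N$, its size is of the order of the number of unknowns. The theorem does need a gap and Gaussian $A_k$, and we make no optimality claim for the powers of $\kappa$.

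## III. Proof Outline

We first show that an iteration is a contraction at points satisfying two conditions. We then show that the iterates satisfy these conditions even though they depend on the data. The lemmas are proved in Appendices B–D.

### A. Reformulating the iteration

Condition on the noise. Divide $A_k,y_k,v_k$ by $\sqrt m$, and rescale so that $g=1$. Rotate $\mathbb R^n$ so that $U^*=[I;0]$ and $X^*X^{*\top}=\operatorname{diag}(\Lambda_1,\Lambda_2)$. Write $A_k=[G_k\ \ H_k]$, where $G_k=A_kU^*$. Put

$$a=\sqrt{N/m},\qquad\beta=2\mu\kappa\sqrt{r/q}+\sigma_v,\qquad\theta=a\beta,$$
$$\zeta=\sqrt{(r+\log N)/m},\qquad\omega=\kappa^3\theta+\kappa^2\zeta.$$

By (1), we may take $\omega$ smaller than any prescribed absolute constant. The definitions give $1\le\sigma_r\le\sigma_1=\kappa$ and

$$\|x_k^*\|\le\tfrac\beta2,\quad\nu\le\beta,\quad\kappa\sqrt{\tfrac rm}\le\theta,\quad\beta\sigma_{r+1}\le2\kappa\nu,\quad\sigma_r-\sigma_{r+1}\ge\tfrac1{2\kappa},\quad\varrho\le2\sigma_r^2.\tag{5}$$

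Let $D_k=A_k^\top A_k-I$, and define
$$\mathcal D(X)=[D_kx_k],\qquad E(X)=\mathcal D(X^*-X)+[A_k^\top v_k],$$
$$Y(X)=X^*+E(X)=X+[A_k^\top(y_k-A_kx_k)].$$

Let $P$ project onto the current subspace. Let $X$ be the least squares fit from step 1, and put $Y=Y(X)$. The normal equations say that $X=PY$. Step 2 therefore applies $I+\eta(I-P)YY^\top$ to the subspace. This is a step of Oja's type [16] for $YY^\top$.

We represent a subspace by the matrix $K\in\mathbb R^{(n-r)\times r}$ for which it is the range of $V=[I;K]$. From now on $X=VB$ and $Z=V^\top Y=V^\top VB$. The next iterate is $K^+$.

### B. Bounds that do not involve the iterates

The first lemma is an isometry estimate, free of logarithms, for the mixed norm of [7].

**Lemma 3.1.** Let $M_1,\dots,M_q$ be independent $p\times n'$ matrices with i.i.d. $\mathcal N(0,1/p)$ entries, where $n'\le n$. With probability at least $1-e^{-20N}$, all matrices $\Delta,B$ of compatible sizes satisfy
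$$\sum_k\big(\|M_k\Delta b_k\|-\|\Delta b_k\|\big)^2\le\frac{CN}{p}\|\Delta\|_F^2\max_k\|b_k\|^2.$$

Call $B\in\mathbb R^{r\times q}$ *flat* if $\|B\|\le4\kappa$ and $\max_k\|b_k\|\le4\beta$. Let $w_k=A_ks_k^*+v_k$, and let $\Pi^*$ project onto the row space of $L^*$.

**Lemma 3.2.** The following hold on an event $\Omega$ of probability at least $1-N^{-11}$.

(a) The bound of Lemma 3.1 holds for $(A_k)$. In particular, $\sum_k(\|A_ku\|-1)^2\le Ca^2$ for every unit $u$, and $\|A_k\|\le1+Ca$.

(b) For all $k$, $\|G_k^\top G_k-I\|\le C\zeta$, $\|w_k\|\le2\nu$, $\|G_k^\top w_k\|\le C\zeta\nu$ and $\|y_k\|\le2\beta$.

(c) If $B$ is flat and $U^{*\top}\Delta=0$, then $\|U^{*\top}\mathcal D(\Delta B)\|_F\le C\theta\|\Delta\|_F$.

(d) $\|E(L^*)\|\le Ca\nu$ and $\|E(0)\|\le Ca\beta$.

(e) The quantity $\psi^2=\|U^{*\top}E(L^*)\|_F^2+\|E(L^*)\Pi^*\|_F^2$ satisfies
$$\psi^2\le C\Big(\zeta^2+\frac{\mu^2\kappa^2Nr}{mq\sigma_r^2}\Big)\big(\|S^*\|_F^2+q\sigma_v^2\big).$$

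Moreover, $\mathbb E\psi^2$ satisfies the bound in (e) with $r/m$ in place of $\zeta^2$.

### C. The minimization step

Fix a positive *level* $\ell\in\{\nu,\beta\}$. Set $\delta=C_1\kappa a\ell$ and $\gamma=C_2\kappa a\ell$. We choose $C_1$ first, then $C_2\ge4C_1$, and the bound on $\omega$ last. Through Lemma 3.5 and its proof, $C$ does not depend on $C_1,C_2$, while $\bar C$ may. Afterwards the distinction is unnecessary.

Call $K$ *regular* if $\|K\|\le\delta$ and $\max_k\|H_kK\|\le2\gamma$. Call it *good* if, in addition,
$$\chi=\chi(K):=\|\mathcal D(X-L^*)\|\le a\ell.$$
Since $E(X)=E(L^*)-\mathcal D(X-L^*)$, we have $\|E(X)\|\le Ca\ell+\chi$ on $\Omega$.

We will compare two designs $A,A'\in\Omega$ that share the same $X^*$ and noise. Primes mark objects computed from $A'$ and $K'$. Put
$$\Delta=V-V',\qquad d=\|K-K'\|_F,\qquad F=E(X')-E'(X'),$$
$$\mathsf N(M)=\kappa\|V'^\top M\|_F+\|MZ'^\top\|_F.$$

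**Lemma 3.3.** Let $K$ be regular for $A$.

(a) For all $k$, $\|b_k\|\le\beta$ and
$$\|x_k-l_k^*\|+\|A_k(x_k-l_k^*)\|\le\bar C\omega\ell.$$
Also, $\theta\|X^*-X\|\le C\kappa a\ell+\chi$. If $K$ is good, then $B$ and $Z$ are flat.

(b) If $K'$ is regular for both $A$ and $A'$, then
$$\|B-B'\|_F\le C(\kappa+\chi)d+C\|V'^\top F\|_F.$$

### D. The GD step and the initialization

**Lemma 3.4.** Let $A,A'\in\Omega$.

(a) If $K$ is good, then $\|K^+\|\le\delta$.

(b) If $K$ is good for $A$, and $K'$ is good for $A'$ and regular for $A$, then
$$\|K^+-K'^+\|_F\le(1-\eta/2)d+C\eta\,\mathsf N(F).$$

(c) At level $\beta$, the spectral initialization satisfies $\|K_0\|\le\delta$ and $\|K_0-K_0'\|_F\le C\,\mathsf N(F)$. Here $F=E(0)-E'(0)$, and $\mathsf N$ is formed from $V'=V_0'$ and $Z'=V_0'^\top Y'(0)$.

### E. Reusing the measurements

We analyze two runs. The *actual run* starts from the spectral initialization and has level $\beta$. The *oracle run* starts from $K_0=0$ and has level $\nu$. For either run, define
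$$\mathcal C_t=\{\max_k\|H_kK_t\|\le\gamma\},\qquad\mathcal S_t=\{\chi(K_t)\le a\ell/2\},$$
$$\Omega_t=\Omega\cap\bigcap_{j<t}(\mathcal C_j\cap\mathcal S_j).$$
On $\Omega_t$, Lemma 3.4 gives $\|K_j\|\le\delta$ for all $j\le t$.

**Lemma 3.5.** $\Pr(\Omega_t\setminus\mathcal C_t)\le Cq\sqrt{t+1}\,e^{-cm}$.

**Lemma 3.6.** For any prescribed constant $C_3$, if $\omega$ is small enough, then
$$\Pr\big((\Omega_t\cap\mathcal C_t)\setminus\mathcal S_t\big)\le\sqrt{t+1}\,e^{-C_3N}.$$

### F. Proof of Theorem 2.2

If $\nu=0$, the oracle run stays at $K=0$ and $X=X^*$, so the lemmas are needed only for the actual run.

*Step 1: every iterate is good.* Let $T=\lceil C\kappa^2\log(\kappa N)\rceil$, so that $(T+1)^{3/2}\le C\kappa^4N$. Sum Lemmas 3.5 and 3.6 over $t\le T$. Then $\Omega_{T+1}$ holds for both runs with the stated probability. We work on this event.

Suppose that $t>T$ and $K_0,\dots,K_{t-1}$ are good. Then $\|K_t\|\le\delta$. Lemma 3.4(b) with $A'=A$, and hence $F=0$, gives
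$$\|K_{j+1}-K_j\|_F\le2\sqrt r\,\delta(1-\eta/2)^j\qquad(j<t).\tag{6}$$
So $d:=\|K_t-K_T\|_F\le c\,a\ell/(\kappa N)$, where the constant in $T$ makes $c$ as small as we wish.

Since $\|A_k\|^2\le CN$, the event $\mathcal C_T$ shows that $K_t$ is regular. Lemma 3.3(b), with $K=K_T$ and $K'=K_t$, gives $\|X_t-X_T\|_F\le C\kappa d$. Thus
$$\chi(K_t)\le a\ell/2+CN\kappa d\le a\ell.$$
By induction, all iterates are good.

*Step 2: convergence.* By (6), the oracle run has a limit $\hat K$. By continuity, $\hat K$ is a fixed point and is good at level $\nu$, hence also at level $\beta$. Let $\hat X$ be its least squares fit. For the actual run, Lemmas 3.4(b) and 3.3(b) give
$$\|X_t-\hat X\|_F\le C\kappa^2\theta\sqrt r\,(1-\eta/2)^t.$$
This proves (2).

*Step 3: spectral error.* Use hats for the quantities at $\hat K$, and put $\hat E=E(\hat X)$ and $\hat R=(I-\hat P)\hat Y$. We have $\|\hat E\|\le Ca\nu$. At a fixed point, the range of $\hat P$ is invariant under $\hat Y\hat Y^\top$. By (5),
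$$\sigma_r(\hat X)\ge\sigma_r-\kappa\delta-\|\hat E\|>\sigma_{r+1}+\kappa\delta+\|\hat E\|\ge\|\hat R\|.$$
Hence $\hat X$ is the best rank-$r$ approximation of $\hat Y=X^*+\hat E$.

We use Wedin's theorem [19] in the following form. If $\|E\|\le(\sigma_r-\sigma_{r+1})/2$, then the top $r$ left and right singular subspaces of $X^*+E$ are within distance $2\|E\|/(\sigma_r-\sigma_{r+1})$ of those of $X^*$. Apply it to the last two terms of
$$\hat X-L^*=\hat P\hat E+(I-\hat P)\hat E\Pi^*+\hat PS^*-\hat R\Pi^*.$$
Since $\|S^*\|,\|\hat R\|\le\sigma_r$, we get $\|\hat X-L^*\|\le6\varrho\|\hat E\|$. This proves (3).

*Step 4: relative error.* Put $\Gamma=\hat X-L^*$ and
$$\mathrm{Ex}=\|\hat X-X^*\|_F^2-\|S^*\|_F^2=\|\Gamma\|_F^2-2\langle\Gamma,S^*\rangle.$$
Let $M\neq0$ satisfy $U^{*\top}M=0$ and $M\Pi^*=0$. Then $L^*$ is a best rank-$r$ approximation of $L^*+\sigma_rM/\|M\|$. Comparing it with $\hat X$ gives
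$$2\langle\Gamma,M\rangle\le\|M\|\,\|\Gamma\|_F^2/\sigma_r.\tag{7}$$
Taking $M=S^*$ yields $\|\Gamma\|_F^2\le\varrho\,\mathrm{Ex}\le2\kappa^2\mathrm{Ex}$.

Next, $\|\hat X-\hat Y\|_F\le\|L^*-\hat Y\|_F$ gives
$$\mathrm{Ex}\le2\langle\hat E,\Gamma\rangle=2\langle E(L^*),\Gamma\rangle-2\langle\mathcal D(\Gamma),\Gamma\rangle.$$
Apply (7) to $(I-U^*U^{*\top})E(L^*)(I-\Pi^*)$, and apply Cauchy–Schwarz to the rest of $E(L^*)$. The first term is then at most $2\psi\|\Gamma\|_F+C\theta\|\Gamma\|_F^2$.

For the second term, write $\Gamma=U^*J+\Delta\hat B$, where $J=\hat B-B^*$ and $\Delta=\hat V-U^*$. The two summands are orthogonal and $\sigma_r(\hat B)\ge1/2$, so $\|J\|_F,\|\Delta\|_F\le2\|\Gamma\|_F$. Parts (b), (c) and (a) of Lemma 3.2 give, in that order, the three terms in
$$|\langle\mathcal D(\Gamma),\Gamma\rangle|\le C\zeta\|J\|_F^2+C\theta\|J\|_F\|\Delta\|_F+C\kappa\theta\|\Delta\|_F^2\le C\omega\kappa^{-2}\|\Gamma\|_F^2.$$

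Altogether, $\mathrm{Ex}\le2\psi\sqrt{\varrho\,\mathrm{Ex}}+C\omega\,\mathrm{Ex}$, so $\mathrm{Ex}\le16\varrho\psi^2$. Lemma 3.2(e) and $\varrho\le2\sigma_r^2$ give (4). Markov's inequality for $\psi^2$ gives the version without the logarithm. ∎

## Appendix A: Proofs of Corollary 2.1 and Theorem 2.3

*Proof of Corollary 2.1.* Part (a) is (4). In part (b), $\nu=\sigma_v$, $\varrho=1$ and $g=\sigma_r$, so the right sides of (2) and (3) are each at most $\epsilon\sigma_r/2$. Finally,
$$\sigma_r\,\mathrm{SD}(U_t,U^*)\le\|(I-U_tU_t^\top)X^*\|\le\|X_t-X^*\|.\qquad∎$$

*Proof of Theorem 2.3.* We use the original scaling. Fix $U\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{q\times r}$ with orthonormal columns. Choose $W$ to have rows of norm at most $\sqrt{2r/q}$, using normalized indicators of disjoint blocks of size $\lfloor q/r\rfloor$.

Let $\tau>0$, $h=\tau/(8\sqrt m)$ and $p=r\max(n,q)$. For a sign matrix $\Theta$, set $L=(U+h\Theta)W^\top$ if $n\ge q$, and $L=U(W+h\Theta)^\top$ otherwise. The Varshamov–Gilbert bound gives at least $e^{p/8}$ sign matrices at pairwise Hamming distance at least $p/4$. The corresponding distinct matrices satisfy
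$$h^2p\le\|L-L'\|_F^2\le4h^2p.$$

Draw $L$ uniformly from this family. Let $X^*=L+\tau M$, where $M$ has i.i.d. $\mathcal N(0,1/n)$ entries. Given $L$ and the design, the $y_k$ are independent with laws $\mathcal N(A_kl_k,\tau^2A_kA_k^\top/n)$. The projector onto the row space of $A_k$ has mean $(m/n)I$. So the Kullback–Leibler divergence between the data laws for $L$ and $L'$ is
$$m\|L-L'\|_F^2/(2\tau^2)\le p/32.$$
Since $p\ge n\ge1/c$ is large, Fano's inequality shows that $\|\tilde X-L\|_F\ge h\sqrt p/2$ with probability at least $1/2$.

With probability at least $3/4$, $\|M\|\le C\sqrt{N/n}$, $\|M\|_F^2\le Cq$ and $X^*$ has full rank. For small enough $\tau$, these bounds also give $\kappa,\mu\le2$. On both events, $m\le cn$ implies
$$2\tau|\langle\tilde X-L,M\rangle|\le2\tau\sqrt{2r}\,\|M\|\,\|\tilde X-L\|_F\le\tfrac12\|\tilde X-L\|_F^2.$$
Therefore $\|\tilde X-X^*\|_F^2\ge\tau^2\|M\|_F^2+c\tau^2Nr/m$. Also, $\|S^*\|_F^2\le\tau^2\|M\|_F^2\le C\tau^2q$. The claimed inequality thus holds, with an admissible $X^*$, with joint probability at least $1/4$. Averaging over $(L,M)$ gives a fixed such $X^*$. ∎

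## Appendix B: Proofs of the Concentration Results

We use concentration of Lipschitz functions on Gaussian space and on the sphere, together with three standard facts [17], [18].

- **(G1)** A $p\times j$ standard Gaussian matrix $M$ satisfies $\sup_{\|z\|=1}|\|Mz\|-\sqrt p|\le\sqrt j+x$ with probability at least $1-2e^{-x^2/2}$.
- **(G2)** Independent variables $\pi_1,\dots,\pi_q$ of sub-Gaussian norm at most $b$ satisfy $\sum_k\pi_k^2\le Cb^2(q+x)$ with probability at least $1-e^{-x}$.
- **(G3)** An $n\times q$ matrix with independent centered Gaussian columns of covariance $\preceq b^2I$ has norm at most $Cb\sqrt{N+x}$ with probability at least $1-e^{-x}$.

*Proof of Lemma 3.1.* Let $\phi_k(z)=|\|M_kz\|-\|z\||$. Let $\rho_k(\mathcal V)$ be its maximum over the unit vectors of a subspace $\mathcal V$. We claim that orthogonal $z,z'\in\mathcal V$ satisfy
$$\phi_k(z+z')\le\phi_k(z)+12\rho_k(\mathcal V)\|z'\|.\tag{8}$$
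Write $\rho=\rho_k(\mathcal V)$. If $\rho>1/2$, the triangle inequality gives (8), since $2+\rho\le5\rho$. If $\rho\le1/2$, then
$$\big|\|M_k(z+z')\|^2-\|M_kz\|^2-\|z'\|^2\big|=\big|(2z+z')^\top(M_k^\top M_k-I)z'\big|\le6\rho\|z+z'\|\|z'\|.$$
Also, $\|M_k(z+z')\|\ge\|z+z'\|/2$. So $\|M_k(z+z')\|$ is within $12\rho\|z'\|$ of $(\|M_kz\|^2+\|z'\|^2)^{1/2}$. The latter is within $\phi_k(z)$ of $\|z+z'\|$, which proves (8).

For each $j\le n'$, take a $1/48$-net of the $j$-dimensional subspaces in the metric SD, of size $e^{Cnj}$. By (G1), (G2) and a union bound, with the stated probability, every $j$-dimensional net element $\mathcal V_0$ has $\sum_k\rho_k(\mathcal V_0)^2\le CNj/p$.

Let $\Psi_j$ be the supremum of $(\sum_k\rho_k(\mathcal V)^2)^{1/2}$ over $\dim\mathcal V\le j$. Project a unit vector of $\mathcal V$ onto the nearest net element $\mathcal V_0$ and apply (8). This gives
$$\rho_k(\mathcal V)\le\rho_k(\mathcal V_0)+\tfrac14\rho_k(\mathcal V+\mathcal V_0),\qquad\text{so}\qquad\Psi_j\le C\sqrt{Nj/p}+\tfrac14\Psi_{2j}.$$
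Since $\sup_j\Psi_j/\sqrt j$ is finite, it follows that $\Psi_j^2\le CNj/p$ for all $j$.

Finally, split the SVD of $\Delta$ into the index blocks $[2^i,2^{i+1})$, $i\ge0$. Let $\mathcal V_i$ be spanned by the left singular vectors in blocks $0,\dots,i$. Apply (8) once per block, and then Cauchy–Schwarz:
$$\phi_k(\Delta b_k)^2\le144\|b_k\|^2\sum_i\sigma_{2^i}(\Delta)^2\rho_k(\mathcal V_i)^2.$$
Sum over $k$ and use $\sum_i2^i\sigma_{2^i}(\Delta)^2\le2\|\Delta\|_F^2$. ∎

*Proof of Lemma 3.2.* Part (a) is Lemma 3.1. Part (b) follows from (G1), because $G_k$ is independent of $w_k$ and $y_k=G_kb_k^*+w_k$. More precisely, we obtain $\|w_k\|\le2\|s_k^*\|+\sigma_v$ and $\|G_k^\top w_k\|\le C\zeta\|w_k\|$.

For (c), write $\Delta=[0;\Delta_2]$. The $k$-th column to be bounded is $G_k^\top H_k\Delta_2b_k$. Let $O_k$ be the orthonormal polar factor of $G_k$. The matrices $\sqrt{m/r}\,O_k^\top H_k$ have i.i.d. $\mathcal N(0,1/r)$ entries. Since $\|G_k\|\le2$, Lemma 3.1 with $p=r$ gives the bound
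$$2\sqrt{r/m}\,\|\Delta B\|_F+C\theta\|\Delta\|_F\le C\theta\|\Delta\|_F.$$

For (d), take $z_k=s_k^*$ or $z_k=x_k^*$. Write $z_k=\|z_k\|u_k$ with $u_k$ a unit vector, and put $\lambda_k=\|z_k\|+\sigma_v$. We may assume $\|A_ku_k\|\le2$ for all $k$. The coefficient of $D_kz_k+A_k^\top v_k$ along $u_k$ then has absolute value at most
$$3\|z_k\|\,\big|\|A_ku_k\|-1\big|+|v_k^\top A_ku_k|.$$
These variables are independent, with sub-Gaussian norms at most $C\lambda_k/\sqrt m$. By (G2), their squares sum to at most $Ca^2\max_k\lambda_k^2$. By a union bound, each is at most $C\zeta\lambda_k$.

Given all the $A_ku_k$, the components orthogonal to the $u_k$ form a matrix $E_2$ with independent centered Gaussian columns of covariance $\preceq4\lambda_k^2I/m$. Now (G3) gives (d).

For (e), take $z_k=s_k^*$. Both $U^{*\top}E(L^*)=[G_k^\top w_k]$ and $E(L^*)-E_2$ have squared Frobenius norm at most $C\zeta^2\sum_k\lambda_k^2$. Let $e_k$ be the $k$-th coordinate vector. The Gaussian matrix $E_2\Pi^*$ has covariance $\preceq I_n\otimes\Sigma$, where
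$$\Sigma=\frac4m\sum_k\lambda_k^2\,\Pi^*e_ke_k^\top\Pi^*.$$
Gaussian concentration gives $\|E_2\Pi^*\|_F^2\le CN\operatorname{tr}\Sigma$. Since $\|\Pi^*e_k\|\le\|x_k^*\|/\sigma_r$, part (e) follows. With large enough constants, the failure probabilities above total at most $N^{-11}$.

For the expectation, note that the columns of $E(L^*)$ are independent and centered. They satisfy $\mathbb E\|E(L^*)e_k\|^2\le(n+1)\lambda_k^2/m$ and $\mathbb E\|G_k^\top w_k\|^2\le r\lambda_k^2/m$. Summing gives the claim. ∎

## Appendix C: Proofs of the Deterministic Results

*Proof of Lemma 3.3.* (a) The singular values of $A_kV=G_k+H_kK$ lie in $[1/2,2]$. Also, $y_k=A_kVb_k^*+w_k-H_kKb_k^*$. Hence
$$\|b_k-b_k^*\|\le4\|(A_kV)^\top(w_k-H_kKb_k^*)\|\le C(\zeta\nu+\gamma\beta)\le\bar C\omega\ell.$$
The column bounds follow from $x_k-l_k^*=V(b_k-b_k^*)+(V-U^*)b_k^*$.

Next, $X^*-X=(I-P)X^*-PE(X)$ has norm at most $\sigma_{r+1}+\kappa\delta+Ca\ell+\chi$. Multiply by $\theta$ and use (5). Flatness follows from $\|B\|\le\|X\|\le\|Y\|\le\kappa+Ca\ell+\chi$ and $\|V^\top V\|\le2$.

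(b) Let $R=Y-X$ and $R'=Y'-X'$, so that $V^\top R=V'^\top R'=0$. We have
$$X-X'=\Delta B+V'(B-B'),\qquad R-R'=F-[A_k^\top A_k(x_k-x_k')].$$
Multiplying the second identity by $V'^\top$ gives
$$(A_kV')^\top(A_kV')(b_k-b_k')=(\Delta^\top R+V'^\top F)e_k-(A_kV')^\top A_k\Delta b_k.$$
The singular values of $A_kV'$ lie in $[1/2,2]$, and $\|R\|,\|B\|\le2\kappa+\chi$. By Lemma 3.2(a), $\sum_k\|A_k\Delta b_k\|^2\le(\|B\|+C\theta)^2d^2$. Summing squares over $k$ proves (b). ∎

*Proof of Lemma 3.4.* Put $W=[-K^\top;I]$, $E=E(X)$ and $Q=W^\top YY^\top V$. Then
$$Q=\Lambda_2K-K\Lambda_1+\Xi,\qquad\Xi=W^\top(X^*E^\top V+EZ^\top).\tag{9}$$
The next subspace is the range of $V+\eta W(I+KK^\top)^{-1}Q$. With $\Phi=K^\top(I+KK^\top)^{-1}$, this gives
$$K^+=K+\eta Q(I-\eta\Phi Q)^{-1}=K(I-\eta\Lambda_1)+\eta\Lambda_2K+\eta\Xi+\eta\Upsilon,\tag{10}$$
where $\Upsilon=Q[(I-\eta\Phi Q)^{-1}-I]$. In both the spectral and the Frobenius norm, the linear part of (10) has norm at most $1-\eta\sigma_r^2+\eta\sigma_{r+1}^2=1-\eta$.

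(a) At a good point, $\|\Xi\|\le C\kappa a\ell$ and $\|Q\|\le C\kappa^2\delta$. Thus $\|\eta\Phi Q\|\le C\delta^2$, so the inverse in (10) exists and $\|\Upsilon\|\le C\kappa^2\delta^3$. For large $C_1$,
$$\|K^+\|\le(1-\eta)\delta+\eta(C/C_1+\bar C\omega^2)\delta\le\delta.$$

(b) We first show that, for arbitrary $\Theta\in\mathbb R^{n\times r}$ and $J\in\mathbb R^{r\times q}$, and flat $B_1,B_2$,
$$\begin{aligned}
\|\mathcal D(\Theta B_1)B_2^\top\|_F&\le C\kappa\theta\|\Theta\|_F,\\
\|V'^\top\mathcal D(\Theta B_1)\|_F&\le C(\theta+\kappa\zeta+\kappa\gamma)\|\Theta\|_F,\\
\|\mathcal D(V'J)B_2^\top\|_F&\le C(\theta+\kappa\zeta+\kappa\gamma)\|J\|_F,\\
\|V'^\top\mathcal D(V'J)\|_F&\le C(\zeta+\gamma)\|J\|_F.
\end{aligned}\tag{11}$$

For the first line, let $\Theta,\Theta_2$ have unit Frobenius norm. Apply Lemma 3.2(a) to $M=[\Theta\ \ \Theta_2][B_1;\pm B_2]$. It gives $|\langle\mathcal D(M),M\rangle|\le C\kappa\theta$, and polarization gives the claim.

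For the second line, Lemma 3.2(b) and (c) bound $\|U^{*\top}\mathcal D(\Theta B_1)\|_F$ by $C(\kappa\zeta+\theta)\|\Theta\|_F$. Regularity gives $\|(V'-U^*)^\top D_kz\|\le2\gamma\|A_kz\|+\delta\|z\|$. Take $z$ to be the columns of $\Theta B_1$ and use Lemma 3.2(a). The third line is the adjoint of the second. The fourth follows from $\|V'^\top D_kV'\|\le C(\zeta+\gamma)$.

Write $E'=E'(X')$. Then $E-E'=F-\mathcal D(\Delta B+V'(B-B'))$. By (11) and Lemma 3.3(b),
$$\mathsf N(E-E')\le\mathsf N(F)+\bar C\omega\big(d+\|B-B'\|_F/\kappa\big)\le2\mathsf N(F)+\bar C\omega d.\tag{12}$$

Next, $Z-Z'=\Delta^\top Y+V'^\top(E-E')$, and
$$\begin{aligned}\Xi-\Xi'={}&(W-W')^\top(X^*E^\top V+EZ^\top)+W'^\top X^*\big(E^\top\Delta+(E-E')^\top V'\big)\\&+W'^\top\big(E(Z-Z')^\top+(E-E')Z'^\top\big).\end{aligned}$$
Since $\|E\|\le Ca\ell\le1$, this gives
$$\|\Xi-\Xi'\|_F\le C\kappa a\ell\,d+C\,\mathsf N(E-E').\tag{13}$$

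Finally, $\|\Phi-\Phi'\|_F\le Cd$ and $\|Q-Q'\|_F\le2\kappa^2d+\|\Xi-\Xi'\|_F$. The resolvent identity then yields
$$\|\Upsilon-\Upsilon'\|_F\le C\delta^2\big(\kappa^2d+\|\Xi-\Xi'\|_F\big).$$
Substituting this, (12) and (13) into (10) proves (b).

(c) Wedin's theorem, Lemma 3.2(d) and (5) give $\|K_0\|\le C\kappa\theta\le\delta$. The derivations of (9) and (13) used only $Y=X^*+E$, $Z=V^\top Y$ and the norm bounds on $E$, $K$ and $K'$. They therefore apply to $Y(0)$ and $Y'(0)$.

Here $Q=Q'=0$, because the initial subspaces are singular subspaces. The gap gives $\|\Lambda_2M-M\Lambda_1\|_F\ge\|M\|_F$ for every $M$. Hence $d\le\|\Xi-\Xi'\|_F$, and (13) proves (c). ∎

## Appendix D: Proofs of the Resampling Results

Let $A,A'$ be conditionally i.i.d. given a $\sigma$-field $\mathcal F$. Let $\mathcal B$ be an event for $A$, and let $\mathcal B'$ be the same event for $A'$. Then
$$\Pr(\mathcal B)^2\le\mathbb E\big[\Pr(\mathcal B\mid\mathcal F)^2\big]=\Pr(\mathcal B\cap\mathcal B').\tag{14}$$
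In both proofs, we show that $\mathcal B\cap\mathcal B'$ forces a concentration bound to fail. Write $d_j=\|K_j-K_j'\|_F$. For the oracle run, $d_0=0$. Iterates may be defined arbitrarily outside the events on which they are used.

*Proof of Lemma 3.5.* If $a\le1$, then $\|H_kK_t\|\le C\delta\le\gamma$ on $\Omega_t$ for large $C_2/C_1$. So assume $a>1$, which gives $\|A_k\|\le Ca$ on $\Omega$.

Fix $i$, and let $\mathcal B=\Omega_t\cap\{\|H_iK_t\|>\gamma\}$. Obtain $A'$ by replacing $A_i$ with an independent copy. The primed run is independent of $A_i$. By (G1), outside an event of probability $C(t+1)e^{-cm}$, the matrix $A_i$ has norm at most $2$ on $\operatorname{span}(U^*,V_j',x_i^*)$ for each $j\le t$. We impose the same statement with the designs exchanged.

Assume these bounds and $\mathcal B\cap\mathcal B'$. Then $\|H_iK_j'\|\le2\delta$ for $j\le t$. So $K_j'$ is regular for $A$ when $j<t$, and
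$$\|H_iK_t\|\le2\delta+Ca\,d_t.\tag{15}$$

At a time $j<t$, the only nonzero column of $F$ is $A_i^\top z-A_i'^\top z'$, where $z=y_i-A_ix_i'$ and $z'=y_i'-A_i'x_i'$. Lemma 3.3(a) and the bound on $A_i$ above give $\|z\|,\|z'\|\le C\ell$. Therefore
$$\mathsf N(F)\le C\kappa\ell+Ca\ell\beta\le C\kappa\ell.$$

For the spectral initialization, use the same computation with $z=y_i$ and $z'=y_i'$. The $i$-th column of $Z'$ is now $(A_i'V_0')^\top y_i'$. Lemma 3.4(c) gives
$$d_0\le C\kappa\ell\big(1+\|H_i'K_0'\|\big).$$

If $t=0$, assume by symmetry that $\|H_i'K_0'\|\le\|H_iK_0\|$. Since $\kappa a\ell\le\omega$, (15) gives $\|H_iK_0\|\le C\delta$.

If $t\ge1$, then $\|H_i'K_0'\|\le\gamma\le1$, so $d_0\le C\kappa\ell$. Lemma 3.4(b) gives $d_t\le C\kappa\ell$, and (15) again gives $\|H_iK_t\|\le C\delta$.

For large $C_2/C_1$, both cases contradict $\mathcal B$. Apply (14) and sum over $i$. ∎

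*Proof of Lemma 3.6.* Take a $1/2$-net of the unit sphere of $\mathbb R^n$, of size at most $5^n$. For $u$ in the net, let $\mathcal B$ be the event that $\Omega_t\cap\mathcal C_t$ holds and
$$\chi(K_t)>a\ell/2,\qquad\|u^\top\mathcal D(X_t-L^*)\|\ge\chi(K_t)/2.$$
These events cover the event in the lemma.

*Step 1: the copy.* Put $\xi_k=A_ku$, $\bar A_k=A_k(I-uu^\top)$ and $\mathcal J=\{k:\|\xi_k\|\le2\}$. Let $\mathcal F$ be generated by all the $\bar A_k$, all the $\|\xi_k\|$, and the $\xi_k$ with $k\notin\mathcal J$. Thus $A'$ redraws only the directions of the $\xi_k$ with $k\in\mathcal J$.

We have $\|A_k-A_k'\|\le4$ and $\gamma+4\delta\le2\gamma$. So on $\mathcal B\cap\mathcal B'$, all iterates up to time $t$ are regular for both designs. On $\Omega$, Lemma 3.2(a) gives
$$\sum_{k\in\mathcal J}(\|\xi_k\|^2-1)^2+\sum_{k\notin\mathcal J}\|\xi_k\|^2\le Ca^2.\tag{16}$$
Set $p_k=D_ku=(\|\xi_k\|^2-1)u+\bar A_k^\top\xi_k$ for $k\in\mathcal J$, and $p_k=0$ otherwise. Define $p_k'$ in the same way.

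*Step 2: concentration.* Within $\mathcal B\cap\mathcal B'$, each bound in this step fails with probability at most $e^{-C_4N}$, where $C_4$ is as large as we choose. We also impose each bound with the designs exchanged.

Conditioning on $(\xi_k)$ and using (G3) and (16) gives
$$\|[p_k]\|\le Ca.\tag{17}$$

Let $M_k\in\mathbb R^{n\times s}$ be determined by $A'$, with $\|M_k\|+\|A_k'M_k\|\le1$. For $k\in\mathcal J$, we have $\|\bar A_kM_k\|\le2$. Given $A'$, the corresponding $\xi_k$ are independent and uniform on spheres of radius at most $2$. So $\|(\bar A_kM_k)^\top\xi_k\|$ has mean at most $4\sqrt{s/m}$, and its deviation from the mean has sub-Gaussian norm at most $C/\sqrt m$. By (G2) and (16),
$$\|M_k^\top p_k\|\le4\sqrt{s/m}+\pi_k,\qquad\sum_k\pi_k^2\le Ca^2.$$

At each time $j\le t$, apply this with $M_k=(x_k'-l_k^*)/(C\omega\ell)$, as Lemma 3.3(a) allows, and with $M_k=V'/4$. Simultaneously for all $\alpha\in\mathbb R^q$, we obtain
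$$\Big(\sum_k\big(p_k^\top(x_k'-l_k^*)\big)^2\Big)^{1/2}\le C\omega a\ell,\tag{18}$$
$$\Big(\sum_k\alpha_k^2\|V'^\top p_k\|^2\Big)^{1/2}\le C\frac\theta\kappa\|\alpha\|+Ca\|\alpha\|_\infty.\tag{19}$$
From now on, assume all these bounds and $\mathcal B\cap\mathcal B'$.

*Step 3: the two runs stay close.* At a time $j\le t$, put $\alpha_k=u^\top(x_k^*-x_k')$. Since the designs share the $\bar A_k$ and the $\|\xi_k\|$,
$$F=uu^\top F+[(p_k-p_k')\alpha_k].$$
Also, $F=E(L^*)-E'(L^*)-(\mathcal D-\mathcal D')(X'-L^*)$, and $D_k=D_k'$ outside $\mathcal J$. Lemma 3.2(d), (18) and Lemma 3.3(a) therefore give
$$\|u^\top F\|\le Ca\ell+\chi',\qquad\|\alpha\|_\infty\le2\ell,\qquad\theta\|\alpha\|\le C\kappa a\ell+\chi'.\tag{20}$$

Write $V'^\top p_k'=V^\top p_k'-\Delta^\top p_k'$. Using (17), (19), their exchanged versions, and (20), we get
$$\|V'^\top F\|_F\le C\big(a\ell(1+d_j)+\chi'\big).\tag{21}$$
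For $j<t$, we have $\chi'\le a\ell$ and $Z'$ is flat. By (17),
$$\|FZ'^\top\|_F\le4\kappa\|u^\top F\|+Ca\beta\|\alpha\|\le C\kappa a\ell.$$
Hence $\mathsf N(F)\le C\kappa a\ell(1+d_j)$ for $j<t$.

The same estimate holds for the spectral initialization, with $X'$ replaced by $0$. There $\ell=\beta$, and (20) holds without the $\chi'$ terms, by Lemma 3.2(d) and $\|\alpha\|\le\kappa$. The matrix $Z'=[(A_k'V_0')^\top y_k']$ is flat because $K_0'$ is regular.

Since $\kappa a\ell\le\omega$, Lemma 3.4 now gives $d_0\le C\kappa a\ell$ and $d_{j+1}\le(1-\eta/4)d_j+C\eta\kappa a\ell$. Thus $d_t\le C\kappa a\ell$.

*Step 4: the contradiction.* Work at time $t$, and assume by symmetry that $\chi'\le\chi$. Lemma 3.3 and (21) give
$$\|B-B'\|_F\le C(\kappa^2a\ell+\chi),\qquad\max_k\|b_k-b_k'\|\le C\omega\ell.$$

We now bound the row vector $u^\top\mathcal D(X-L^*)$. For $k\notin\mathcal J$, Lemma 3.3(a) bounds its $k$-th entry by $C\omega\ell\|\xi_k\|$. By (16), these entries have total norm at most $C\omega a\ell$.

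For $k\in\mathcal J$, the $k$-th entry is
$$p_k^\top(x_k'-l_k^*)+p_k^\top\Delta b_k+p_k^\top V'(b_k-b_k').$$
Apply (18) to the first term and (17) to the second. Apply (19), with $\alpha_k=\|b_k-b_k'\|$, to the third. Altogether,
$$\frac\chi2\le C\omega a\ell+C\theta d_t+C\frac\theta\kappa(\kappa^2a\ell+\chi)\le C\omega(a\ell+\chi).$$
For small $\omega$, this contradicts $\chi>a\ell/2$.

Thus $\Pr(\mathcal B\cap\mathcal B')\le C(t+1)e^{-C_4N}$. Apply (14), sum over the net, and take $C_4$ large in terms of $C_3$. ∎
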